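# GLOBAL CONVERGENCE AND WORST-CASE ANALYSIS OF THE MIDDLE WAY FOR SECULAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "middle way" is a standard second-order method for a root of a secular equation lying between two poles. Its iterates can oscillate, and its existing convergence theory is local. We prove that, in exact arithmetic, it converges from every point between the poles. Started at the midpoint, it obeys the error bound of bisection at every step, whatever the data, and this bound is best possible. For a given position of the root and a given relative accuracy, we determine its worst-case number of iterations from the midpoint to within one. For any starting point, we determine to within five the worst-case number of steps needed to get closer to the root than to the poles. The convergence theorem extends to a class of methods with fixed poles, and to poles of higher order.

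## 1. INTRODUCTION

The eigenvalues of a rank-one modification of a real diagonal matrix are the roots of the secular equation ([7])

$$1+\sigma\sum_{j=1}^n\frac{\zeta_j^2}{d_j-\lambda}=0, \tag{1}$$

which is solved at every stage of the divide and conquer method for symmetric eigenproblems ([4]). As usual, we take $\sigma>0$, $\zeta_j\ne0$ and $d_1<\dots<d_n$. Each interval $(d_i,d_{i+1})$ then contains exactly one root, and these are the roots considered here.

The standard methods repeatedly replace the left-hand side of (1) by a simpler rational function. They include the method of Bunch, Nielsen and Sorensen [2], the fixed weight methods and the middle way of Li [9], and the third-order methods in [1, 12]. In the middle way, the terms with poles to the left of the root are modeled with a pole at $d_i$, and the others with a pole at $d_{i+1}$. It is the method presented in [5, §5.3.3], and one of those combined in LAPACK (see [9, 13]).

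Melman [11] unified the analysis of the second-order methods by comparing them with Newton's method for a convex or concave function. The middle way is the exception in that analysis. Its interpolant does not stay on one side of the function, and it is remarked in [11, §3.1] that convergence can be guaranteed only from points close enough to the root. We know of no later global result for it. The small iteration counts quoted in, e.g., [13] are empirical.

We ask what the middle way does far from the root, and how slow it can be. Scale the interval to $(0,1)$, and let $\eta$ be the distance from the root to the nearer pole. The answer has three parts.

1. The method converges from every point, and never leaves the bracket formed by its earlier iterates. The same proof covers the fixed weight and hybrid methods of [11] (Theorem 3.1).
2. From the midpoint, the supremum over all equations of the error after $k$ steps is exactly $2^{-k-1}$, as for bisection. The worst-case number of steps for an error of at most $\varepsilon\eta$, where $0<\varepsilon\le1$, is determined to within one. For $\eta\le1/4$ it is $\log_2(1/\eta)+\log_2\ln(1+1/\varepsilon)+O(1)$ (Theorems 3.5 and 3.7).
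3. From a point at distance $\Delta\to0$ from a pole, at most $(1+o(1))\ln(1/\Delta)/\ln\ln(1/\Delta)$ steps produce a point closer to the root than to the poles. This is sharp when $n$ is unrestricted (Theorem 3.8).

None of the upper bounds depends on $n$, the weights or the remaining poles. We show by example that the fixed weight method FW1 satisfies neither the second statement nor the third. The first statement rests on Coppel's theorem [3] about maps without cycles of period two, whose use for rootfinding was developed by Kahan [8]. The other two require quantitative estimates for pairs of steps.

We assume exact arithmetic and the same method at every step. We make no claim about codes that switch between methods.

We also consider the equation

$$\sum_{j=1}^n\frac{\zeta_j^2}{(\lambda-d_j)^2}=\alpha^2 \tag{2}$$

from constrained eigenvalue problems ([6]). An analog of the middle way converges globally to the point that separates its roots between two consecutive poles.

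Section 2 contains four general lemmas. Equation (1) is treated in §3, and equation (2) in §4.

## 2. PRELIMINARY RESULTS

We use the following theorem of Coppel ([3], see also [8]). *If $T$ is a continuous map of a compact interval into itself, and $T(T(s))=s$ implies $T(s)=s$, then every sequence of iterates of $T$ converges.*

**Lemma 2.1.** *Let $m(s,t)$ be continuous on $[0,1]\times(0,1)$ and, for each $s$, strictly increasing in $t$ from $-\infty$ to $+\infty$. Denote its zero by $T(s)$. Suppose that $m(t,t)$ has exactly one zero $t^*$ in $(0,1)$, and that*

$$m(u,v)>m(v,u)\qquad(0<u<v<1). \tag{3}$$

*Then the iterates $t_{k+1}=T(t_k)$ converge to $t^*$ for every $t_0\in(0,1)$, and*

$$(t_l-t_k)(t^*-t_k)>0\qquad\text{whenever } l>k \text{ and } t_k\neq t^*. \tag{4}$$

*Proof.* The map $T:[0,1]\to(0,1)$ is continuous, and $t^*$ is its only fixed point. A cycle of period two would give $m(u,v)=m(v,u)=0$, contrary to (3). By Coppel's theorem, all sequences of iterates converge to $t^*$.

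It follows that, for $l\ge1$, the $l$-fold iterate $T^l$ has no fixed point other than $t^*$. Since $T^l(0)>0$ and $T^l(1)<1$, the function $T^l(s)-s$ is positive to the left of $t^*$ and negative to its right. This gives (4). $\square$

For a function $F$ with positive derivative on $[u,v]$, put

$$Q(F)=\frac{F(v)-F(u)}{(v-u)\sqrt{F'(u)F'(v)}}.$$

A direct computation shows that $Q(F)=1$ if $F$ is linear or of the form $\alpha+\beta/(\xi-t)$. This is the classical fact that the Loewner matrices of such functions have rank one.

**Lemma 2.2.** *Let $F$ and $G$ have positive derivatives on $[u,v]$, and let $F_s$ be the function $\alpha+\beta G$ that has the same value and derivative as $F$ at $s$. If $Q(G)\ge Q(F)$, then*

$$F_u(v)-F_v(u)\ge F(v)-F(u).$$

*Proof.* By the arithmetic-geometric mean inequality,

$$F_u(v)-F_v(u)+F(v)-F(u)=\bigl(G(v)-G(u)\bigr)\left(\frac{F'(u)}{G'(u)}+\frac{F'(v)}{G'(v)}\right)\ge 2\,\frac{Q(G)}{Q(F)}\bigl(F(v)-F(u)\bigr).\quad\square$$

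*Notation.* For $y\ge0$ we write

$$h(y)=\frac{y}{(1+y)^2},\qquad g(y)=\max_{0\le\omega\le y}h(\omega)=h(\min\{y,1\})\le\frac14 .$$

For $0\le\nu\le\theta\le1$ and $u,v<1$, let

$$E(u,v)=\frac1{(1-\theta u)^2}\left(\frac{(1-\nu u)^2\,v}{1-\nu v}-(\theta-\nu)u^2\right). \tag{5}$$

As a function of $v$, this has the same value and derivative as $v/(1-\theta v)$ at $v=u$.

**Lemma 2.3.** (i) *$E(u,v)$ is strictly increasing in $v$, and $E(u,0)\le0$. If $|u|<1$, then $E(u,u^2)\ge0$.*

(ii) *If $0\le x<1$ and $y>0$, then $-E(x,-y)\ge y/(1+\nu y)$.*

(iii) *If $y>0$ and $x=\tau y^2<1$ with $0\le\tau\le1$, then*

$$-E(-y,x)\le(1-\tau)\,h(\omega)\,\frac{y}{1+\nu y},\qquad\text{where } \omega=\frac{(\theta-\nu)y}{1+\nu y}\le y .$$

*Proof.* The first two claims of (i) are clear from (5). The third follows from

$$(1-\nu u)^2-(1-\nu)(1-\nu u^2)=\nu(1-u)^2\ge0$$

and $\theta\le1$. Part (ii) follows from $1-\nu x\ge1-\theta x>0$. For (iii), we have

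$$-E(-y,x)\le\frac{(\theta-\nu)y^2-x}{(1+\theta y)^2}\le(1-\tau)\frac{(\theta-\nu)y^2}{(1+\theta y)^2}.$$

This is the stated bound, because $1+\omega=(1+\theta y)/(1+\nu y)$. $\square$

The last lemma expresses the fact that an average of functions $h(\theta y)$ cannot be large at many widely separated values of $y$.

**Lemma 2.4.** *Let each of $H_0$ and $H_1$ be a convex combination of functions $y\mapsto h(\theta y)$ with $\theta\ge0$. Let $\kappa$ be a positive even integer, and let $y_0,\dots,y_{\kappa+2}$ be positive. Put $\gamma_k=H_0(y_k)$ for even $k$ and $\gamma_k=H_1(y_k)$ for odd $k$. If $y_{k+2}\le\gamma_k\gamma_{k+1}y_k$ for $0\le k\le\kappa$, then*

$$y_{\kappa+2}\le\frac{y_0}{16\,(2\kappa)^\kappa}.$$

*Proof.* Let $\Gamma=\max_{0\le k\le\kappa}\sqrt{\gamma_k\gamma_{k+1}}$, attained at $k=l$. Then $0<\Gamma\le1/4$. For $\omega>0$,

$$(1+\Gamma\omega)(1+\omega/\Gamma)=(1+\omega)^2+\frac{(1-\Gamma)^2}{\Gamma}\,\omega\le(1+\omega)^2\,\frac{(1+\Gamma)^2}{4\Gamma},$$

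and therefore

$$\int_{\Gamma\omega}^{\omega/\Gamma}\frac{dv}{(1+v)^2}=\frac{(1/\Gamma-\Gamma)\,\omega}{(1+\Gamma\omega)(1+\omega/\Gamma)}\ge4\,\frac{1-\Gamma}{1+\Gamma}\,h(\omega).$$

Fix $\theta>0$, and let $k$ run through the indices of one parity in $\{0,\dots,\kappa+1\}$. Since $y_{k+2}\le\Gamma^2y_k$, the intervals $(\Gamma\theta y_k,\theta y_k/\Gamma)$ are disjoint. The integral over $(0,\infty)$ equals 1, so

$$\sum_k h(\theta y_k)\le\frac{1+\Gamma}{4(1-\Gamma)}.$$

This also holds for $\theta=0$. Averaging over $\theta$ and adding the two parities gives

$$\sum_{k=0}^{\kappa+1}\gamma_k\le\frac12+\frac\Gamma{1-\Gamma}\le\frac12+2\Gamma\le\frac12+\gamma_l+\gamma_{l+1}.$$

The $\kappa$ numbers $\gamma_k$ with $k\ne l,l+1$ thus have sum at most $1/2$, and hence product at most $(2\kappa)^{-\kappa}$. Consequently, $y_{\kappa+2}\le y_0\gamma_0\cdots\gamma_{\kappa+1}\le y_0\Gamma^2(2\kappa)^{-\kappa}$. $\square$

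## 3. SECULAR EQUATION 1

Fix $i$ with $1\le i<n$. The substitution $\lambda=d_i+(d_{i+1}-d_i)t$ turns (1) into

$$f(t)=1+\sum_{j=1}^nf_j(t)=0,\qquad f_j(t)=\frac{w_j}{\delta_j-t},$$

where $w_j>0$ and

$$\delta_1<\dots<\delta_i=0<1=\delta_{i+1}<\dots<\delta_n .$$

*Notation.* The root of $f$ in $(0,1)$ is $t^*$, and $\eta=\min\{t^*,1-t^*\}$. The iterates are $t_0,t_1,\dots$, and $e_k=|t_k-t^*|$. The inequality $e_k\le\varepsilon\eta$ says that all the differences $\delta_j-t^*$, which are needed for the eigenvector, are approximated with relative error at most $\varepsilon$.

### 3.1. Fixed-pole methods

Choose real numbers $\xi_j\notin(0,1)$, subject only to $\xi_i=0$ and $\xi_{i+1}=1$. At the current point $s$, replace each $f_j$ by the function $\alpha+\beta/(\xi_j-t)$ with the same value and derivative. This gives the interpolant

$$m(s,t)=1+\sum_{j=1}^n\left(f_j(s)+f_j'(s)(t-s)\,\frac{s-\xi_j}{t-\xi_j}\right). \tag{6}$$

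The next iterate is its zero $T(s)$ in $(0,1)$. We call this a *fixed-pole method*. Interpolation is linear, so terms sharing the same $\xi_j$ can be interpolated together. The class therefore contains the following methods from [9, 11].

**(1) The middle way.** Here $\xi_j=0$ for $j\le i$, and $\xi_j=1$ for $j>i$.

**(2) The fixed weight methods.** FW1 has $\xi_j=1$ for all $j\ne i$, and FW2 has $\xi_j=0$ for all $j\ne i+1$.

**(3) The hybrid methods of [11].** These keep some further terms unchanged, by taking $\xi_j=\delta_j$.

**Theorem 3.1.** *Every fixed-pole method, and in particular the middle way, converges to $t^*$ from every point of $(0,1)$, with order at least two. Its iterates satisfy (4).*

*Proof.* The terms of (6) with $j=i$ and $j=i+1$ equal $f_i(t)$ and $f_{i+1}(t)$, independently of $s$. The other terms are continuous on $[0,1]\times(0,1)$ and nondecreasing in $t$. So $m$ has the continuity and monotonicity required in Lemma 2.1, and $m(t,t)=f(t)$.

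Apply Lemma 2.2 to $F=f_j$ and $G(t)=1/(\xi_j-t)$, for which $Q(F)=Q(G)=1$. Summing over $j$ yields

$$m(u,v)-m(v,u)\ge f(v)-f(u)>0\qquad(0<u<v<1).$$

Lemma 2.1 now gives convergence and (4). Finally, $m(s,t^*)=O((s-t^*)^2)$ and $\partial m/\partial t\ge w_i$, so that $T(s)-t^*=O((s-t^*)^2)$. $\square$

By (4), a safeguard that rejects points outside the bracket formed by the earlier iterates is never activated.

*Remark.* The $\xi_j$ must stay the same from step to step. For

$$f(t)=1-\frac{4}{5(t+1/4)}-\frac1{40t}+\frac1{40(1-t)},$$

substitution in (6) shows that the middle way maps $1/4$ to $3/4$, and that FW1 maps $3/4$ to $1/4$. Alternating between two globally convergent methods can therefore produce a cycle.

### 3.2. Error bounds for ordered methods

We call a fixed-pole method *ordered* if $\delta_j\le\xi_j\le0$ for $j\le i$, and $1\le\xi_j\le\delta_j$ for $j>i$. The middle way is ordered, as are its variants that keep further terms unchanged. In general, FW1 and FW2 are not.

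We use the two variables

$$a(t)=\frac{t-t^*}{t},\qquad b(t)=\frac{t^*-t}{1-t},$$

both of which are less than 1 on $(0,1)$. Up to an affine change, $a$ is the variable $1/t$ of [10], and $b$ is its mirror image. Define

$$p_j=\frac{t^*w_j}{(\delta_j-t^*)^2},\qquad\theta_j=\frac{\delta_j}{\delta_j-t^*},\qquad\nu_j=\frac{\xi_j}{\xi_j-t^*}\qquad(j\le i),$$

$$p_j=\frac{(1-t^*)w_j}{(\delta_j-t^*)^2},\qquad\theta_j=\frac{\delta_j-1}{\delta_j-t^*},\qquad\nu_j=\frac{\xi_j-1}{\xi_j-t^*}\qquad(j>i).$$

For an ordered method, $0\le\nu_j\le\theta_j<1$. For the middle way, all $\nu_j$ vanish. From $f(t^*)=0$ we obtain, term by term,

$$f(t)=\sum_{j=1}^n\frac{w_j(t-t^*)}{(\delta_j-t^*)(\delta_j-t)}=\sum_{j\le i}\frac{p_j\,a(t)}{1-\theta_ja(t)}-\sum_{j>i}\frac{p_j\,b(t)}{1-\theta_jb(t)}. \tag{7}$$

Let $E_j$ be the function (5) with parameters $\theta_j,\nu_j$. The functions $a/(1-\nu_ja)$ for $j\le i$, and $b/(1-\nu_jb)$ for $j>i$, are linear fractional in $t$ with pole $\xi_j$. Uniqueness of the interpolants therefore gives

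$$m(s,t)=\sum_{j\le i}p_jE_j\bigl(a(s),a(t)\bigr)-\sum_{j>i}p_jE_j\bigl(b(s),b(t)\bigr). \tag{8}$$

Replacing $t$ by $1-t$ and $f$ by $-f$ exchanges $a$ with $b$ and exchanges the two sums. All arguments below rest on (7) and (8), so we treat only one of any two mirror-image cases.

*Notation.* We measure the error of $t_k$ by

$$(x_k,y_k)=\begin{cases}\bigl(a(t_k),-b(t_k)\bigr)&\text{if }t_k\ge t^*,\\ \bigl(b(t_k),-a(t_k)\bigr)&\text{if }t_k\le t^*,\end{cases}\qquad z_k=\frac{y_k}{1+y_k},\qquad q_k=\max\{x_k,y_k\}.$$

Thus $y_k$ is $e_k$ divided by the distance from $t_k$ to the endpoint on its own side of the root, and $x_k$ is $e_k$ divided by the distance to the other endpoint. In particular, $q_k<1$ means that $t_k$ is closer to the root than to any pole. We have

$$e_k=t^*\frac{x_k}{1-x_k}=(1-t^*)z_k\qquad\text{if }t_k\ge t^*, \tag{9}$$

and the same with $t^*$ and $1-t^*$ exchanged if $t_k\le t^*$. In both cases,

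$$e_k\le\min\{x_k,y_k\},\qquad x_k<1-\eta,\qquad\frac{e_k}\eta=\max\left\{\frac{x_k}{1-x_k},\,z_k\right\}. \tag{10}$$

We say that *step $k$ crosses* if $t_k$ and $t_{k+1}$ lie on opposite sides of $t^*$. Once an iterate equals $t^*$, all our upper bounds are trivial. In the proofs we therefore assume that the iterates under consideration differ from $t^*$.

**Lemma 3.2.** *For an ordered method, the following hold.*

(i) *If step $k$ crosses, then $x_{k+1}\le y_k^2$.*

(ii) *If step $k$ does not cross, then no later step crosses, and*

$$x_{k+1}\le x_k^2,\qquad\frac{e_{k+1}}{e_k}=\frac{z_{k+1}}{z_k}\le\frac{x_k}{1+x_k}<\frac12 .$$

*Proof.* Suppose that $a(t)>a(s)^2$. Then $|a(s)|<1$ and $b(t)<0$. By Lemma 2.3(i), the first sum in (8) is positive and the second is negative, so $m(s,t)>0$. Hence $a(T(s))\le a(s)^2$, and likewise $b(T(s))\le b(s)^2$. This proves both bounds on $x_{k+1}$. The bound on $e_{k+1}/e_k$ follows from (9).

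It remains to show that crossing cannot resume. By (5), (7) and (8),

$$m(s,t^*)=-(s-t^*)^2D(s),\qquad D(s)=\sum_{j\le i}\frac{c_j}{(\delta_j-s)^2}-\sum_{j>i}\frac{c_j}{(\delta_j-s)^2},$$

with constants $c_j\ge0$. The function $D$ is nonincreasing on $(0,1)$. For $s\neq t^*$, we have $T(s)>t^*$ exactly when $D(s)>0$.

If $t_k$ and $t_{k+1}$ both exceed $t^*$, then $D(t_k)>0$ and $t_{k+1}<t_k$. So $D(t_{k+1})>0$, and $t_{k+2}>t^*$. Induction completes the proof. $\square$

The iterates thus alternate around the root for some number of steps, possibly zero or infinite, and are monotone afterwards. A single crossing step may land very close to a pole. The next lemma shows that two consecutive crossing steps always make progress.

**Lemma 3.3.** *Suppose that step $k$ of an ordered method crosses, and put $\tau=x_{k+1}/y_k^2\le1$.*

(i) *If $q_k<1$, then $z_{k+1}\le\tau q_k^2/(1-q_k)^2$.*

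(ii) *If step $k+1$ also crosses, then $y_{k+2}\le y_k/16$.*

(iii) *If step $k+1$ also crosses and $q_k<1$, then $q_{k+2}\le q_k^4$.*

*Proof.* Assume that $t_k>t^*$. Write $q=q_k$ and $R=(1-t^*)/t^*$, so that $Rz_k=x_k/(1-x_k)$ by (9). If $q<1$, then

$$z_{k+1}=R\,\frac{x_{k+1}}{1-x_{k+1}}\le\tau R\,\frac{y_k^2}{1-y_k^2}=\tau\,\frac{x_k}{1-x_k}\,\frac{y_k}{1-y_k},$$

which proves (i).

For (ii), introduce

$$S_1(y)=\sum_{j\le i}\frac{p_jy}{1+\nu_jy},\qquad S_2(y)=\sum_{j>i}\frac{p_jy}{1+\nu_jy}.$$

These functions are concave and strictly increasing on $[0,\infty)$, and vanish at 0. The equation $m(t_k,t_{k+1})=0$ reads

$$\sum_{j\le i}p_jE_j(x_k,-y_{k+1})=\sum_{j>i}p_jE_j(-y_k,x_{k+1}).$$

With $\omega_j=(\theta_j-\nu_j)y_k/(1+\nu_jy_k)$, parts (ii) and (iii) of Lemma 2.3 give

$$S_1(y_{k+1})\le(1-\tau)\sum_{j>i}h(\omega_j)\frac{p_jy_k}{1+\nu_jy_k}\le(1-\tau)g(y_k)S_2(y_k). \tag{11}$$

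The mirror image of (11), applied to step $k+1$, implies $S_2(y_{k+2})\le g(y_{k+1})S_1(y_{k+1})$. By concavity, $cS_2(y)\le S_2(cy)$ for $0\le c\le1$. It follows that

$$y_{k+2}\le(1-\tau)\,g(y_{k+1})\,g(y_k)\,y_k. \tag{12}$$

Since $g\le1/4$, this proves (ii).

For (iii), put $Z=q^2/(1-q)^2$ and $u=\min\{z_{k+1},1/2\}$. Then $g(y_{k+1})=u(1-u)$, and $u/Z\le\tau\le1$ by (i). The three nonnegative numbers $(1+1/Z)u$, $1-u$ and $1-u/Z$ have sum 2, so their product is at most $8/27$. Therefore,

$$(1-\tau)g(y_{k+1})\le u(1-u)\left(1-\frac uZ\right)\le\frac8{27}\,\frac{q^2}{q^2+(1-q)^2}\le\frac{q^2}{1+q^2}.$$

The last inequality is equivalent to $46q^2-54q+19\ge0$, and this quadratic has negative discriminant.

Since $y_k<1$, we have $g(y_k)y_k=z_k^2$, and $z_k\le q/(1+q)$. Thus (12) gives

$$y_{k+2}\le\frac{q^2}{1+q^2}\,z_k^2\le q^4 .$$

Using (9) once more, we obtain

$$\frac{x_{k+2}}{1-x_{k+2}}=Rz_{k+2}\le Ry_{k+2}\le\frac{q^2}{1+q^2}\,z_k\,\frac{x_k}{1-x_k}\le\frac{q^2}{1+q^2}\cdot\frac q{1+q}\cdot\frac q{1-q}=\frac{q^4}{1-q^4}.$$

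Hence $x_{k+2}\le q^4$ as well. $\square$

**Theorem 3.4.** *Let an ordered method start at a point closer to the root than to any pole, so that $q=q_0<1$. Then*

$$x_k\le q^{2^k},\qquad z_k\le4q^{2^k}\qquad(k\ge0).$$

*In particular, for $0<\varepsilon\le1$, we have $e_k\le\varepsilon\eta$ whenever $q^{2^k}\le\varepsilon/4$.*

*Proof.* Suppose first that steps $0,\dots,k-1$ all cross, which includes the case $k=0$. If $k$ is even, Lemma 3.3(iii) gives $q_k\le q^{2^k}$, and both bounds follow. If $k$ is odd, then $q_{k-1}\le q^{2^{k-1}}$, and Lemmas 3.2(i) and 3.3(i) give

$$x_k\le q_{k-1}^2,\qquad z_k\le\min\left\{1,\frac{q_{k-1}^2}{(1-q_{k-1})^2}\right\}\le4q_{k-1}^2 .$$

In the remaining case, step $k-1$ does not cross, by Lemma 3.2(ii). Then $x_k\le x_{k-1}^2$ and $z_k\le x_{k-1}z_{k-1}$, and the bounds follow by induction. The last assertion follows from (10). $\square$

The midpoint always satisfies the hypothesis of this theorem, with $q=1-2\eta$. It also yields a bound that involves no data at all.

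**Theorem 3.5.** *An ordered method started at $t_0=1/2$ satisfies $e_k<2^{-k-1}$ for all $k\ge0$.*

*Proof.* The claim holds for $k=0$, and a step that does not cross at least halves the error. By Lemma 3.2(ii), we may therefore assume that steps $0,\dots,k-1$ all cross.

If $k=1$, then $t_1$ lies between the root and its nearer pole, so $e_1=\eta z_1$ with $\eta=(1-q)/2$. For $q\ge1/2$, this gives $e_1<\eta\le1/4$. For $q<1/2$, Lemma 3.3(i) gives $e_1\le q^2/(2(1-q))<1/4$.

If $k\ge2$ is even, Lemma 3.3(ii) and $y_0<1$ give $e_k\le y_k<4^{-k}$. If $k\ge3$ is odd, then $e_k\le x_k\le y_{k-1}^2<16^{-(k-1)}$. Both bounds are below $2^{-k-1}$. $\square$

### 3.3. The worst case of the middle way

From now on, $\nu_j=0$ for all $j$. The following lemma allows us to construct examples directly in the form (8).

**Lemma 3.6.** *Fix $t^*\in(0,1)$. Define $m$ by (8), with $\nu_j=0$, from any two finite lists of pairs $(p_j,\theta_j)$ with $p_j>0$ and $0\le\theta_j\le1$. One of the lists may be empty. Suppose that $t_0,\dots,t_l\in(0,1)$ satisfy $m(t_k,t_{k+1})=0$ for $k<l$. Then there are secular equations with root $t^*$ whose middle way iterates from $t_0$ are arbitrarily close to $t_1,\dots,t_l$.*

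*Proof.* Let $\beta>0$ be small. Replace any $\theta_j=1$ by $1-\beta$, and add the pair $(\beta,0)$ to both lists. The right-hand side of (7) is now a constant plus terms $w/(\delta-t)$ with $w>0$ and $\delta\notin(0,1)$, and both 0 and 1 are poles. The constant is

$$\sum_{j\le i}\frac{p_j}{1-\theta_j}-\sum_{j>i}\frac{p_j}{1-\theta_j}.$$

Make it positive by adding to the first list a pair $(\beta,\theta)$ with $\theta<1$ close enough to 1. Division by the constant then gives a secular equation with root $t^*$, and does not affect the iterates.

For all $\theta\in[0,1]$ and $s\in(0,1)$, we have $1-\theta a(s)\ge t^*$ and $1-\theta b(s)\ge1-t^*$. The modified interpolants therefore converge to $m$ locally uniformly as $\beta\to0$. Since $m$ is strictly increasing in $t$, their successive zeros converge to $t_1,\dots,t_l$. $\square$

**Theorem 3.7.** *For the middle way, the following hold.*

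(i) *Let $t^*<t_0\le1/2$ or $1/2\le t_0<t^*$. The supremum of $x_k$ over all secular equations with root $t^*$ is $q_0^{2^k}$.*

(ii) *Let $t_0=1/2$. The supremum of $e_k$ over all secular equations is $2^{-k-1}$.*

(iii) *Let $t_0=1/2\neq t^*$ and $0<\varepsilon\le1$. Let $N$ be the least nonnegative integer such that $e_k\le\varepsilon\eta$ for all $k\ge N$ and all secular equations with root $t^*$. Then $N_0\le N\le N_0+1$, where*

$$N_0=\max\left\{0,\ \left\lceil\log_2\frac{\ln(1+1/\varepsilon)}{-\ln(1-2\eta)}\right\rceil\right\}.$$

*Proof.* Assume that $t^*<t_0\le1/2$, so that $q=q_0=a(t_0)$. In Lemma 3.6, let the first list consist of the pair $(1,1)$, and let the second be empty. The iteration is then $a(t_{k+1})=a(t_k)^2$, and

$$x_k=q^{2^k},\qquad e_k=\eta\,\frac{q^{2^k}}{1-q^{2^k}}. \tag{13}$$

Together with Theorem 3.4, this proves (i). For $t_0=1/2$ we have $q=1-2\eta$, and the error in (13) tends to $2^{-k-1}$ as $\eta\to0$. Together with Theorem 3.5, this proves (ii).

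The number $N_0$ is the least $k\ge0$ with $q^{2^k}\le\varepsilon/(1+\varepsilon)$. For $k<N_0$, the error in (13) is strictly larger than $\varepsilon\eta$, so $N\ge N_0$ by Lemma 3.6. For $k\ge N_0+1$, we have $q^{2^k}\le\varepsilon^2/(1+\varepsilon)^2\le\varepsilon/4$, and Theorem 3.4 applies. $\square$

We turn to arbitrary starting points. If $t_0$ is at distance $\Delta$ from the nearer pole, then $y_0<1/\Delta$. For a fixed root, $\ln y_0\sim\ln(1/\Delta)$ as $\Delta\to0$.

**Theorem 3.8.** *Let $t_0,t^*\in(0,1)$, and let $\kappa$ be the least positive even integer with $(2\kappa)^\kappa\ge y_0$.*

(i) *For every secular equation with root $t^*$, the middle way satisfies $q_{\kappa+2}<1$. Moreover, for $0<\varepsilon\le1$,*

$$e_k\le\varepsilon\eta\qquad\text{whenever}\qquad k\ge\kappa+2+\log_2\frac1\eta+\log_2\ln\frac4\varepsilon .$$

(ii) *If $\kappa\ge6$, there is a secular equation with root $t^*$ for which the middle way satisfies $q_k>1$ and $e_k>\eta/2$ for all $k\le\kappa-4$.*

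*Proof.* (i) Suppose first that steps $0,\dots,\kappa+1$ all cross. Put $P_1=\sum_{j\le i}p_j$ and $P_2=\sum_{j>i}p_j$. Since all $\nu_j$ vanish, the first inequality in (11) shows that, for $t_k>t^*$,

$$P_1y_{k+1}\le\gamma_kP_2y_k,\qquad\gamma_k=\sum_{j>i}\frac{p_j}{P_2}\,h(\theta_jy_k).$$

The mirror image holds for $t_k<t^*$. Over two steps the factors $P_1$ and $P_2$ cancel, so $y_{k+2}\le\gamma_k\gamma_{k+1}y_k$ for $0\le k\le\kappa$. Lemma 2.4 gives $y_{\kappa+2}\le1/16$, and hence $q_{\kappa+2}\le1-\eta$ by (10). Theorem 3.4, applied from $t_{\kappa+2}$, now yields

$$x_{\kappa+2+l}\le(1-\eta)^{2^l},\qquad z_{\kappa+2+l}\le4(1-\eta)^{2^l}\qquad(l\ge0). \tag{14}$$

Otherwise, by Lemma 3.2(ii), neither step $\kappa+1$ nor any later step crosses. Then $z_{\kappa+2}<1/2$, so $q_{\kappa+2}<1$. Also, (14) holds for $l=0$, and Lemma 3.2(ii) extends it to all $l$ by induction.

In both cases, (10) and (14) give $e_{\kappa+2+l}\le\varepsilon\eta$ as soon as $2^l\eta\ge\ln(4/\varepsilon)$.

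(ii) Assume that $t_0>t^*$, and put $l=\kappa-4$. By the minimality of $\kappa$, we have $y_0>(2l+4)^{l+2}$. Define

$$Y_k=\frac{y_0}{(2l+4)^k},\qquad\beta=\frac1{(2l+4)^2}\le\frac1{64},$$

so that $Y_k>1/\beta$ for $k\le l$. In Lemma 3.6, use the pairs $(1,1/Y_k)$ for $0\le k<l$. Place those with odd $k$ in the first list and those with even $k$ in the second. Each list has $l/2$ members.

We claim that $t_0,\dots,t_l$ alternate around $t^*$ and satisfy $y_k\ge Y_k$. Suppose that this holds up to an even index $k<l$; the odd case is its mirror image. Let $t<t^*$ be the point with $a(t)=-Y_{k+1}$. Then

$$m(t_k,t)=-\sum_{j\le i}\frac{Y_{k+1}+\theta_jx_k^2}{(1-\theta_jx_k)^2}+\sum_{j>i}\frac{\theta_jy_k^2-b(t)}{(1+\theta_jy_k)^2}.$$

The second sum contains a term with $\theta_j=1/Y_k$, and for that term $\theta_jy_k^2/(1+\theta_jy_k)^2\ge Y_k/4$. All $\theta_j$ are at most $\beta$, and $x_k$ and $b(t)$ lie in $(0,1)$. Hence

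$$m(t_k,t)\ge\frac{Y_k}4-\frac l2\cdot\frac{Y_{k+1}+2}{(1-\beta)^2}\ge\frac{Y_{k+1}}2\left(l+2-l\,\frac{1+2\beta}{(1-\beta)^2}\right)\ge\frac{Y_{k+1}}2\,(2-5l\beta)>0 .$$

Since $m(t_k,\cdot)$ tends to $-\infty$ at 0, its zero $t_{k+1}$ lies in $(0,t)$. So $y_{k+1}>Y_{k+1}$, which proves the claim.

In particular, $y_k>1$ for $k\le l$. By Lemma 3.6, these strict inequalities also hold for some secular equation with root $t^*$. They imply $q_k>1$ and, by (10), $e_k>\eta/2$. $\square$

For given $t_0$ and $t^*$, the worst-case index of the first iterate that is closer to the root than to the poles therefore lies between $\kappa-3$ and $\kappa+2$. (For $\kappa\le4$ the lower bound is immediate.) As $y_0\to\infty$, we have $\kappa\sim\ln y_0/\ln\ln y_0$. For example, $y_0=10^{16}$ gives $\kappa=12$.

*Remark.* Theorems 3.5 and 3.8(i) both fail for FW1, already with three poles. For small $\beta>0$, let

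$$f(t)=1-\frac1{4(t+\beta)}-\frac\beta t+\frac\beta{1-t},$$

whose root tends to $1/4$ as $\beta\to0$. The FW1 interpolant satisfies

$$m(s,t)>1-\frac\beta t-\frac1{4(s+\beta)}+\frac{(t-s)(1-s)}{4(s+\beta)^2(1-t)}.$$

The right-hand side is positive at $t=2s+\beta$ whenever this point is below 1. Hence $t_{k+1}+\beta<2(t_k+\beta)$ at every step.

For $t<1/2$, we also have $m(1/2,t)>1/4-\beta/t$. Starting at the midpoint therefore gives $t_1<4\beta$, and for each fixed $k$ the error $e_k$ tends to $1/4$ as $\beta\to0$. Starting at $t_0=\beta$, at least $\log_2y_0-O(1)$ steps are needed to reach $q_k<1$.

## 4. SECULAR EQUATION 2

Between two consecutive poles, the left-hand side of (2) is strictly convex and tends to $+\infty$ at both ends. Its minimizer decides whether (2) has roots in that interval, and separates them when there are two. The minimizer solves $\sum_j\zeta_j^2/(d_j-\lambda)^3=0$.

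After the scaling of §3, this is the case $\rho=3$, $c=0$ of

$$c-\sum_{j\le i}\frac{w_j}{(t-\delta_j)^\rho}+\sum_{j>i}\frac{w_j}{(\delta_j-t)^\rho}=0, \tag{15}$$

where $w_j>0$, $c$ is real and $\rho\ge1$. The left-hand side increases strictly from $-\infty$ to $+\infty$ on $(0,1)$.

We define the middle way for (15) by replacing the first sum with $\alpha_1+\beta_1t^{-\rho}$ and the second with $\alpha_2+\beta_2(1-t)^{-\rho}$, matching values and derivatives at the current point. The next iterate is the zero in $(0,1)$ of the resulting function. For $\rho>1$, that zero must in general be computed numerically, but from an equation whose size does not depend on $n$.

**Theorem 4.1.** *For every $\rho\ge1$, the middle way for (15) converges to the root from every point of $(0,1)$, with order at least two. Its iterates satisfy (4).*

*Proof.* Let $0<u<v<1$ and $j\le i$. For $F(t)=-w_j(t-\delta_j)^{-\rho}$, one computes

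$$Q(F)=\frac{\sinh\rho L}{\rho\sinh L},\qquad L=\frac12\ln\frac{v-\delta_j}{u-\delta_j}.$$

The logarithmic derivative with respect to $L$ is $\rho\coth\rho L-\coth L$. It is nonnegative, because $x\coth x$ increases for $x>0$. Among all $\delta_j\le0$, the value of $L$ is largest when $\delta_j=0$. Hence $Q(G)\ge Q(F)$ for $G(t)=-t^{-\rho}$. The terms with $j>i$ are treated in the same way with $G(t)=(1-t)^{-\rho}$. Lemma 2.2, summed over $j$, gives (3).

The terms with $j=i$ and $j=i+1$ are reproduced exactly. For $j<i$, the interpolant at $s$ is

$$F(s)+\frac{F'(s)}{\rho}\bigl(s-s^{\rho+1}t^{-\rho}\bigr),$$

which is continuous on $[0,1]\times(0,1)$ and nondecreasing in $t$. The same holds for $j>i+1$ by symmetry. Lemma 2.1 therefore applies, and the order of convergence follows as in Theorem 3.1. $\square$

## REFERENCES

1. Borges, C.F., Gragg, W.B. (1993): A parallel divide and conquer algorithm for the generalized real symmetric definite tridiagonal eigenproblem. In *Numerical Linear Algebra* (Kent, OH, 1992), pp. 11–29. de Gruyter, Berlin.
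2. Bunch, J.R., Nielsen, C.P., Sorensen, D.C. (1978): Rank-one modification of the symmetric eigenproblem. *Numer. Math.* **31**, pp. 31–48.
3. Coppel, W.A. (1955): The solution of equations by iteration. *Proc. Cambridge Philos. Soc.* **51**, pp. 41–43.
4. Cuppen, J.J.M. (1981): A divide and conquer method for the symmetric tridiagonal eigenproblem. *Numer. Math.* **36**, pp. 177–195.
5. Demmel, J.W. (1997): *Applied Numerical Linear Algebra*. SIAM, Philadelphia.
6. Gander, W., Golub, G.H., von Matt, U. (1989): A constrained eigenvalue problem. *Linear Algebra Appl.* **114–115**, pp. 815–839.
7. Golub, G.H. (1973): Some modified matrix eigenvalue problems. *SIAM Rev.* **15**, pp. 318–334.
8. Kahan, W. (1979): No period two implies convergence, or why use tangents when secants will do? Memorandum UCB/ERL M79/61, University of California, Berkeley.
9. Li, R.-C. (1994): Solving secular equations stably and efficiently. Technical Report UCB/CSD-94-851, University of California, Berkeley.
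10. Melman, A. (1995): Numerical solution of a secular equation. *Numer. Math.* **69**, pp. 483–493.
11. Melman, A. (1997): A unifying convergence analysis of second-order methods for secular equations. *Math. Comp.* **66**, pp. 333–344.
12. Melman, A. (1998): Analysis of third-order methods for secular equations. *Math. Comp.* **67**, pp. 271–286.
13. Ou, X., Xia, J. (2021): SuperDC: Stable superfast divide-and-conquer eigenvalue decomposition. arXiv:2108.04209.
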